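# Production Planning with Constant Setup Times and Demands: Tight Size Bounds for Linear and Semidefinite Reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-period production planning model PIC, $P$ items with a common setup time $t$ and a common demand $d$ share a capacity $c$. Miller, Nemhauser, and Savelsbergh gave a linear program of quadratic size that solves PIC for positive setup costs, nonnegative inventory costs, and production costs of either sign. We determine, up to constant factors, how small a formulation that is exact for all such costs can be. Let $N=\min\{P,\lfloor c/(t+d)\rfloor\}\ge2$. The minimum size is $\Theta(PN)$ for linear and second-order cone formulations. It is $\Theta(P\sqrt N)$ for semidefinite formulations, measured by the total order of their matrices. The lower bounds assume no symmetry. The same methods show that the $n$-period uncapacitated lot-sizing polytope with constant demand has semidefinite extension complexity $\Theta(n^{3/2})$.

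**Keywords:** Mixed integer programming, production planning, setup times, extended formulations, positive semidefinite rank

## 1 Introduction

Miller, Nemhauser, and Savelsbergh [2001] studied a single-period relaxation of multi-item lot-sizing in which all items have the same setup time $t\ge0$ and the same demand $d>0$. With $\mathcal P=\{1,\dots,P\}$, their model PIC is

$$\min\ \sum_{i\in\mathcal P}(p^ix^i+q^iy^i+h^is^i)\tag{1}$$

subject to

$$x^i+s^i\ge d,\quad i\in\mathcal P,\tag{2}$$

$$\sum_{i\in\mathcal P}(x^i+ty^i)\le c,\tag{3}$$

$$x^i\le(c-t)y^i,\quad i\in\mathcal P,\tag{4}$$

$$x^i,s^i\ge0,\quad y^i\in\{0,1\},\quad i\in\mathcal P.\tag{5}$$

Here $x^i$ is production, $y^i$ indicates a setup, and $s^i$ is entering inventory. They assume $q^i>0$ and $h^i\ge0$ and do not restrict the sign of $p^i$. We call such costs *admissible*. A negative $p^i$ expresses that production beyond demand is worth something in later periods.

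For admissible costs they solve PIC by an extended linear formulation of size $\mathcal O(P^2)$. They also show that cover and reverse cover inequalities, with some simple constraints, suffice in the original $3P$ variables. Their extended formulation keeps a copy of every item for every possible number of items produced at demand.

In this paper we ask whether this copying can be avoided, with linear or with semidefinite constraints. Throughout, let

$$D=t+d,\qquad M=\lfloor c/D\rfloor,\qquad N=\min\{M,P\},$$

and assume $N\ge2$. We show that a linear formulation that is exact for all admissible costs needs $\Omega(PN)$ inequalities, so the formulation of Miller et al. has optimal order once levels above $P$ are deleted. Second-order cones do no better. Semidefinite constraints do: their optimal size is $\Theta(P\sqrt N)$. Thus, when a fixed fraction of the items fits in the capacity, the exponents of $P$ are exactly $2$ and $3/2$. These statements concern size, not running time.

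Formulation size is governed by factorizations of slack matrices (Yannakakis [1991], Gouveia, Parrilo, and Thomas [2013], Fiorini et al. [2015]). Superpolynomial semidefinite lower bounds are due to Lee, Raghavendra, and Steurer [2015], and exponential ones have appeared recently (Kothari and Lin [2026], OpenAI [2026]). They concern problems with no compact formulation. For compact ones, the standard lower bound is the dimension.

The closest result to ours is that of Fawzi, Saunderson, and Parrilo [2016]. They give cyclic polytopes in $\mathbb R^{2n}$ with linear size $\Omega(n^2)$ and semidefinite size $\mathcal O(n\log n)$. Their gap is larger than ours, but the semidefinite size there is within a logarithm of the dimension. For PIC it lies polynomially above the dimension and polynomially below the linear size, and we determine its order. We know of no earlier integer programming model for which this has been done.

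The paper is organized as follows. Section 2 collects definitions and basic facts. Section 3 proves the lower bounds through a direct sum lemma for partially specified matrices. Section 4 constructs the semidefinite reformulation and states the main theorem. Section 5 treats uncapacitated lot-sizing, and Section 6 lists open questions.

## 2 Preliminary Results for PIC

Let $X^{PIC}$ be the set defined by (2)–(5). We write $[\,\cdot\,]$ for the 0–1 indicator of a statement and $a^+$ for $\max\{a,0\}$.

**Definition 1** *Let $\mathcal K$ be the cone of real positive semidefinite block-diagonal matrices with blocks of orders $r_1,\dots,r_\ell$. A* formulation *of a set $R$ is a representation $R=\pi(\mathcal K\cap\mathcal A)$, where $\mathcal A$ is an affine subspace and $\pi$ is an affine map. Its* size *is $r=\sum_l r_l$ and its* block size *is $b=\max_l r_l$. It is* linear *if $b=1$. It* solves PIC *if, for all admissible costs, (1) attains a minimum over $R$ equal to its minimum over $X^{PIC}$.*

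The size of a linear formulation is its number of inequalities. Free variables add no generality, because a set that solves PIC contains no line.

For $Q\subseteq\mathcal P$ with $|Q|\le M$, let $v(Q)$ be the point with $(x^i,y^i,s^i)=(d,1,0)$ for $i\in Q$ and $(0,0,d)$ otherwise. If $j\notin Q$ and $|Q|D+t\le c$, let $v(Q,j)$ agree with $v(Q)$ except that

$$x^j=c-t-|Q|D,\qquad y^j=1,\qquad s^j=(d-x^j)^+.$$

Let $V_0$ be the set of points $v(Q)$. Let $V_1$ and $V_2$ be the sets of points $v(Q,j)$ with $|Q|=M$ and $|Q|\le M-1$, respectively, and put $V=V_0\cup V_1\cup V_2$. On $V_2$ we have $x^j\ge d$ and $s^j=0$.

The next two propositions are due to Miller et al. [2001]. We include short proofs.

**Proposition 1** *For all admissible costs, $V$ contains an optimal solution of PIC.*

**Proof:** We may take $s^i=(d-x^i)^+$. Fix $y$ at its value in an optimal solution, and confine each $x^i$ to whichever of $[0,d]$ and $[d,\infty)$ contains its value. What remains is a linear program in $x$ whose only constraint, besides bounds, is (3). An optimal vertex has at most one $x^i\notin\{0,d\}$, and (3) is tight if there is one. Since $q^i>0$, no item with $x^i=0$ is set up. □

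**Proposition 2** *The inequalities $s^i+dy^i\ge d$ are valid for $X^{PIC}$. So are the reverse cover inequalities*

$$\sum_{i\in S}\big(s^i+t(1-y^i)\big)+\sum_{i\in T}\big((c-t-|S|D)y^i-x^i\big)\ge0\tag{6}$$

*for disjoint $S,T\subseteq\mathcal P$ with $|S|\le M$.*

**Proof:** The first claim follows from (2) and (4). If no item of $T$ is set up, (6) is clear. Otherwise its second sum is at least $c-|S|D-\sum_{T}(x^i+ty^i)$, which by (3) is at least $\sum_S(x^i+ty^i)-|S|D$. The left side of (6) is then at least $\sum_S(x^i+s^i-d)\ge0$. □

**Lemma 3** *If a formulation of $R$ solves PIC, then $V_2\subseteq R$.*

**Proof:** Let $\bar v=v(Q,j)\in V_2$ have setup vector $\bar y$, and put $\kappa=c+1$. Consider

$$\frac{2\kappa}{d}\sum_i(s^i+dy^i-d)+\kappa\sum_{i:\bar y^i=0}y^i+\kappa\sum_{i:\bar y^i=1}(1-y^i)-x^j.$$

Its cost vector $\zeta$ has all $q^i,h^i>0$. The function is positive at points of $V$ with $y\ne\bar y$. At points of $V$ with $y=\bar y$ it equals $-x^j$, and among these $\bar v$ alone maximizes $x^j$. Since $V$ is finite, Proposition 1 shows that $\bar v$ is optimal for every cost vector $\zeta'$ near $\zeta$.

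Let $u$ minimize $\zeta$ over $R$. Then $\zeta'\cdot(u-\bar v)\ge0$ for all $\zeta'$ near $\zeta$, with equality at $\zeta'=\zeta$. Hence $u=\bar v$. □

A *factorization* of a family $\mathcal F$ of functions on a finite set $U$ consists of matrices $A_u,B_f\in\mathcal K$ with $f(u)=\langle A_u,B_f\rangle$ for all $u\in U$ and $f\in\mathcal F$. Its size is that of $\mathcal K$. We use three elementary rules.

- A list of $r$ nonnegative functions has a diagonal factorization of size $r$.
- A factorization extends, at the same size, to nonnegative combinations of the functions.
- Factorizations of several families combine by direct sums, and their sizes add. This handles sums of functions. It also handles a set $U$ that is a union of subsets, by assigning each point to one subset and giving it a zero factor in the other blocks.

The following is the factorization theorem cited in Section 1, in the form we need.

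**Proposition 4** *(i) Let $R=\pi(\mathcal K\cap\mathcal A)$, and let $U\subseteq R$ be finite. The affine functions that attain the minimum value $0$ over $R$ have a factorization on $U$ in $\mathcal K$.*

*(ii) Let $U$ be finite with $|U|\ge2$. If the affine functions that are nonnegative on $U$ have a factorization on $U$ in $\mathcal K$, then $\mathrm{conv}(U)$ has a formulation with cone $\mathcal K$.*

**Proof:** (i) The smallest face of $\mathcal K$ containing $\mathcal K\cap\mathcal A$ is again a product of semidefinite cones, and Slater's condition holds in it. Duality gives $B_f$ in this face with $f(\pi(Z))=\langle Z,B_f\rangle$ for all $Z\in\mathcal K\cap\mathcal A$. Take for $A_u$ any preimage of $u$.

(ii) Consider the points $u\in\mathrm{aff}(U)$ for which some $Z\in\mathcal K$ satisfies $f(u)=\langle Z,B_f\rangle$ for one defining function $f$ of each facet of $\mathrm{conv}(U)$. This set is convex, contains $U$, and lies in $\mathrm{conv}(U)$. The equations determine $u$ as an affine function of $Z$. □

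## 3 Lower Bounds

Semidefinite factorization size is superadditive on block-triangular matrices (Fawzi et al. [2015], Theorem 2.10, where the result is also credited to Braun and Pokutta and to Lee, Wei, and de Wolf). The proof uses ranges and kernels of the factors, and so does ours. In our setting, however, only a triangular part of each off-diagonal block is known to vanish. We therefore split the space one level at a time.

**Lemma 5 (Direct Sum Lemma)** *Let $J$ be a finite set, let $n\ge1$, and let $\mathcal K$ have size $r$ and block size $b$. Suppose that matrices $A_{ik},B_{jm}\in\mathcal K$, for $i,j\in J$ and $0\le k,m\le n$, satisfy*

$$\langle A_{ik},B_{jm}\rangle=[i=j]\,(m-k)\qquad\text{whenever }k\le m.\tag{7}$$

*Then $r\ge|J|\max\{\sqrt n,\ 2n/(b+1)\}$.*

**Proof:** Define subspaces of $\mathbb R^r$ by

$$F_j^m=\sum_{k\le m}\mathrm{range}(A_{jk}),\qquad K_j^m=\sum_{i\ne j}F_i^m,\qquad F_j^{-1}=\{0\}.$$

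Positive semidefinite matrices with inner product zero have product zero. Thus (7) gives $K_j^m\subseteq\ker B_{jm}$. Choose subspaces $E_j^m\subseteq F_j^m\cap K_j^m$ and $W_j^m$ such that

$$F_j^{m-1}+(F_j^m\cap K_j^m)=F_j^{m-1}\oplus E_j^m,\qquad F_j^m=F_j^{m-1}\oplus E_j^m\oplus W_j^m.$$

We make these choices separately in each diagonal block. Put $W_j=\bigoplus_mW_j^m$ and $w_j=\dim W_j$.

We first show that all the spaces $W_j^m$ are independent. Suppose $\sum_{j,m}u_j^m=0$ with $u_j^m\in W_j^m$ not all zero. Choose a nonzero $u_j^m$ with $m$ as large as possible. Then

$$u_j^m+\sum_{l<m}u_j^l=-\sum_{i\ne j}\sum_{l\le m}u_i^l\in F_j^m\cap K_j^m.$$

So $u_j^m\in F_j^{m-1}\oplus E_j^m$, a contradiction. Hence

$$\sum_{j\in J}w_j\le r.\tag{8}$$

Now fix $j$. Let $\Pi$ be a block-diagonal projection onto $W_j$, not necessarily orthogonal, that vanishes on every $E_j^m$. For $u\in F_j^m$,

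$$u-\Pi u\in\sum_{l\le m}E_j^l\subseteq K_j^m\subseteq\ker B_{jm}.$$

If $k\le m$, then $A_{jk}$ is a sum of matrices $uu^{\mathsf T}$ with $u\in F_j^m$. Therefore the matrix

$$C(k,m)=\langle\Pi A_{jk}\Pi^{\mathsf T},B_{jm}\rangle,\qquad0\le k,m\le n,$$

satisfies $C(k,m)=m-k$ for $k\le m$. All its entries are nonnegative.

These two properties force $\mathrm{rank}\,C\ge n$. For $1\le k\le n-1$, the row combination

$$C(k-1,\cdot)-2C(k,\cdot)+C(k+1,\cdot)$$

vanishes at $m>k$ and equals $1+C(k+1,k)>0$ at $m=k$. The row $C(0,\cdot)$ is nonzero at $m=n$. We thus have $n$ vectors in the row space whose last nonzero entries are in different positions.

Let $w_{jl}\le b$ be the dimension of the part of $W_j$ in block $l$. The matrices $\Pi A_{jk}\Pi^{\mathsf T}$ are symmetric and block-diagonal, with range in $W_j$. Counting the dimension of the space of such matrices gives

$$n\le\mathrm{rank}\,C\le\sum_l\binom{w_{jl}+1}{2}\le\min\Big\{w_j^2,\ \frac{b+1}{2}\,w_j\Big\}.$$

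Together with (8), this proves the lemma. □

**Proposition 6** *A formulation of size $r$ and block size $b$ that solves PIC satisfies*

$$r\ge\max\Big\{P\sqrt{N/12},\ \frac{PN}{3(b+1)}\Big\}.$$

**Proof:** Let $n=\min\{M-1,\lfloor P/2\rfloor\}$ and $J=\{n+1,\dots,P\}$. Then $n\ge N/3$ and $|J|\ge P/2$. For $i\in J$ and $0\le k\le n$, put $v_{ik}=v(\{1,\dots,k\},i)$. These points are in $V_2$, so by Lemma 3 they belong to the set $R$ described by the formulation.

For $j\in J$ and $0\le m\le n$, let $f_{jm}$ be the left side of (6) with $S=\{1,\dots,m\}$ and $T=J\setminus\{j\}$, plus

$$\frac Dd\sum_{i\in\mathcal P}(s^i+dy^i-d).$$

The added term makes every coefficient of $y$ and $s$ positive, so $f_{jm}$ is an admissible objective plus a constant. By Proposition 2, $f_{jm}\ge0$ on $X^{PIC}$.

Evaluate $f_{jm}$ at $v_{ik}$ with $k\le m$. The added term is zero. The first sum in (6) is $(m-k)D$, and the second is $[i\ne j](k-m)D$. Hence

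$$f_{jm}(v_{ik})=D\,[i=j]\,(m-k).$$

In particular, the minimum of $f_{jm}$ over $X^{PIC}$, and hence over $R$, is $0$. Apply Proposition 4(i) to the functions $f_{jm}/D$, and then Lemma 5. □

**Corollary 7** *A linear formulation that solves PIC has at least $PN/6$ inequalities. In a second-order cone formulation that solves PIC, the cones have total dimension $\Omega(PN)$.*

**Proof:** For the first claim take $b=1$. A second-order cone of dimension $k\ge3$ can be written with $k-2$ three-dimensional ones, each isomorphic to the $2\times2$ semidefinite cone. For the second claim, therefore, take $b=2$. □

All these bounds apply to formulations of $\mathrm{conv}(X^{PIC})$, since these solve PIC.

For $b=1$, Lemma 5 is related to the quadratic fooling sets of Friesen et al. [2015], which use only the positions of zeros. Our semidefinite bound has to use the values of the entries. The full matrix $(f_{jm}(v_{ik}))$ has rank $\mathcal O(P)$. Its entrywise square has the same zeros, and it has a factorization of size $\mathcal O(P)$ (Fawzi et al. [2015], Theorem 2.9).

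## 4 A Semidefinite Reformulation of PIC

We now match Proposition 6. We begin with the functions behind the lower bound, and then reduce all valid inequalities for $V_2$ to them. For a finite set $J$, a subset $T\subseteq J$, and $0\le m\le n$, define

$$H_{T,m}(j,k)=[j\in T](k-m)^++[j\notin T](m-k)^+,\qquad j\in J,\ 0\le k\le n.$$

**Lemma 8** *The functions $H_{T,m}$ have a factorization of size $n+1+2|J|\lceil\sqrt{n+1}\,\rceil$.*

**Proof:** We use the classical embedding $\phi(u)=\mathbf 1_{(-\infty,u]}-\mathbf 1_{(-\infty,0]}$ of the line into $L^2(\mathbb R)$. It satisfies $\|\phi(u)-\phi(u')\|^2=|u-u'|$ (see Schoenberg [1938]).

Let $\gamma=\lceil\sqrt{n+1}\,\rceil$, and write $k=\alpha\gamma+\beta$ with integers $0\le\alpha,\beta<\gamma$. Then

$$\psi_{km}=\phi(\alpha\gamma)-\phi(m-\beta)$$

has squared norm $|k-m|$. Put $\sigma_j=1$ for $j\in T$ and $\sigma_j=-1$ otherwise. We have

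$$4H_{T,m}(j,k)=\big(\mathrm{sgn}(k-m)+\sigma_j\big)^2|k-m|=\big\|\,\mathrm{sgn}(k-m)\psi_{km}+\sigma_j\phi(\alpha\gamma)-\sigma_j\phi(m-\beta)\,\big\|^2.$$

For fixed $(T,m)$, the first of the three summands depends only on $k$, the second only on $(j,\alpha)$, and the third only on $(j,\beta)$. Let $4B_{T,m}$ be the Gram matrix of these $n+1+2|J|\gamma$ vectors. Let $A_{jk}=\xi\xi^{\mathsf T}$, where $\xi$ is the 0–1 vector that selects the three summands for $(j,k)$. Then $\langle A_{jk},B_{T,m}\rangle=H_{T,m}(j,k)$. □

The next lemma is the 0–1 form of the use of sorting networks in extended formulations by Goemans [2015] and Kaibel and Pashkovich [2011]. A *comparator* acts on an ordered pair of positions, placing the larger entry first. Batcher [1968] sorts $\ell$ positions with $\mathcal O(\ell\log^2(2\ell))=\mathcal O(\ell^{3/2})$ comparators.

**Lemma 9** *Suppose that a sequence of comparators sorts the incidence vectors of two sets $Q$ and $S$ into nonincreasing order. Then $\min\{|Q\setminus S|,|S\setminus Q|\}$ is the number of comparators that receive $(1,0)$ from one vector and $(0,1)$ from the other.*

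**Proof:** Each such comparator raises the inner product of the two vectors by one, and the others leave it unchanged. The inner product starts at $|Q\cap S|$ and ends at $\min\{|Q|,|S|\}$. □

Put $n=N-1$. The points of $V_2$ are given by the pairs $(Q,j)$ with $j\notin Q$ and $|Q|\le n$. For arbitrary $S,T\subseteq\mathcal P$, define on these pairs

$$g_{S,T}(Q,j)=[j\in T]\,|Q\setminus S|+[j\notin T]\,|S\setminus(Q\cup\{j\})|.$$

**Proposition 10** *The functions $g_{S,T}$ have a factorization of size $\mathcal O(P\sqrt n)$.*

**Proof:** If $|S|>n$, then

$$g_{S,T}(Q,j)=|Q\setminus S|+[j\notin T]\big(|S\setminus\{j\}|-n\big)+[j\notin T]\big(n-|Q|\big).$$

This is a nonnegative combination of the $3P$ functions $[i\in Q]$, $[j=i]$, and $[j=i](n-|Q|)$. So assume $|S|\le n$.

Let $L$ be the power of two with $n\le L<2n$. Add dummy items so that the number of items $P'<3P$ is a multiple of $L$, and cut the items into consecutive segments $G_1,\dots,G_\nu$ of length $L$. For $j\in G_l$, partition the other items into a family $\mathcal I(j)$ of intervals, omitting empty ones:

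- the prefix $G_1\cup\dots\cup G_{l-1}$;
- the suffix $G_{l+1}\cup\dots\cup G_\nu$;
- for each $\ell=1,2,4,\dots,L/2$, the sibling of the dyadic subinterval of $G_l$ of length $\ell$ that contains $j$.

For each such interval $I$, put

$$k_I=|Q\cap I|,\qquad m_I=|S\cap I|,\qquad\mu_I=\min\{|(Q\setminus S)\cap I|,\ |(S\setminus Q)\cap I|\}.$$

Then $|(Q\setminus S)\cap I|=\mu_I+(k_I-m_I)^+$ and $|(S\setminus Q)\cap I|=\mu_I+(m_I-k_I)^+$. Consequently

$$g_{S,T}(Q,j)=\sum_{I\in\mathcal I(j)}H_{T,m_I}(j,k_I)+\sum_{I\in\mathcal I(j)}\mu_I.\tag{9}$$

Consider the first sum. The set $J(I)=\{j:I\in\mathcal I(j)\}$ is a segment if $I$ is a prefix or suffix, and is the sibling of $I$ otherwise. In both cases $k_I,m_I\le|J(I)|$. Lemma 8 therefore factors the term for $I$ at size $\mathcal O(|J(I)|^{3/2})$, with a zero factor for $j\notin J(I)$. The total is of order

$$2\nu L^{3/2}+\sum_{\ell=1,2,4,\dots,L/2}\frac{P'}{\ell}\,\ell^{3/2}=\mathcal O(P\sqrt n).\tag{10}$$

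For the second sum, give each dyadic interval its own sorting network. All prefixes share one network, whose stage $1$ sorts $G_1$ and whose stage $l\ge2$ sorts $G_1\cup G_l$. The vectors of $Q$ and $S$ have at most $L$ ones. Hence the first $l$ stages sort their restrictions to $G_1\cup\dots\cup G_l$. The suffixes share a similar network, with the order of the items reversed. The total number of comparators is again bounded by the order in (10).

For each comparator and each of the inputs $(1,0)$ and $(0,1)$, take the following 0–1 function of $(Q,j)$: the comparator is among those that sort an interval of $\mathcal I(j)$, and it receives this input from $Q$. By Lemma 9, the second sum in (9) is a combination of these $\mathcal O(P\sqrt n)$ functions, with 0–1 coefficients that depend only on $S$. □

The next proof uses the dual of the greedy step in the algorithm of Miller et al. [2001]. It needs no description of the facets.

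**Proposition 11** *The affine functions that are nonnegative on $V_2$ have a factorization on $V_2$ of size $\mathcal O(P\sqrt N)$.*

**Proof:** Let $f$ be such a function. Adding $i$ to $Q$ changes the coordinates of item $i$ by a fixed vector and lowers $x^j$ by $D$. So there are numbers $a_i$ and $\theta_j$ with

$$f(v(Q,j))=f(v(\emptyset,j))+\sum_{i\in Q}(\theta_j-a_i).$$

Let $\tau_j$ be the maximum of $\theta_j$ and the $n$th largest of the numbers $a_i$, $i\ne j$. Rearranging gives

$$f(v(Q,j))=\eta_j+(\tau_j-\theta_j)(n-|Q|)+\sum_{i\in Q}(\tau_j-a_i)^++\sum_{i\notin Q\cup\{j\}}(a_i-\tau_j)^+,\tag{11}$$

where $\eta_j$ does not depend on $Q$.

For each $j$, some $Q$ makes the last three terms vanish. If $\tau_j=\theta_j$, take $Q=\{i\ne j:a_i>\tau_j\}$. Otherwise take $n$ items $i\ne j$ with the largest $a_i$. It follows that $\eta_j\ge0$. The first two terms of (11) are thus a nonnegative combination of the $2P$ functions $[j=i]$ and $[j=i](n-|Q|)$.

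For $u\in\mathbb R$, let $S_u=\{i:a_i>u\}$ and $T_u=\{j:\tau_j>u\}$. Then

$$(\tau_j-a_i)^+=\int[j\in T_u][i\notin S_u]\,du,\qquad(a_i-\tau_j)^+=\int[j\notin T_u][i\in S_u]\,du.$$

So the two sums in (11) add up to $\int g_{S_u,T_u}(Q,j)\,du$. The integrand is a step function of $u$ with bounded support, and the integral is a nonnegative combination of finitely many $g_{S,T}$. Proposition 10 completes the proof. □

**Theorem 12** *Let $N=\min\{P,\lfloor c/(t+d)\rfloor\}\ge2$. Among formulations that solve PIC for all costs with $q^i>0$, $h^i\ge0$, and $p^i\in\mathbb R$:*

*(i) the minimum size of a linear formulation is $\Theta(PN)$;*

*(ii) the minimum size of a semidefinite formulation is $\Theta(P\sqrt N)$.*

*The constants are absolute, and both upper bounds are achieved by formulations of $\mathrm{conv}(V)$.*

**Proof:** The lower bounds are Proposition 6. By Proposition 1, every formulation of $\mathrm{conv}(V)$ solves PIC.

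The set $V_0$ is an affine image of the vertex set of $\{y\in[0,1]^P:\sum_iy^i\le M\}$. For fixed $k$, the points $v(Q,j)$ with $|Q|=k$, if there are any, are an affine image of the vertices of the transportation polytope

$$\Big\{(\delta,\rho)\ge0:\ \delta^i+\rho^i\le1\ (i\in\mathcal P),\ \sum_i\delta^i=k,\ \sum_i\rho^i=1\Big\}.$$

By Farkas' lemma, the nonnegative affine functions on any one of these sets have a diagonal factorization of size at most $3P+1$. At most $N+2$ of the sets cover $V$, so Proposition 4(ii) gives (i). This is essentially the reformulation of Miller et al. [2001].

For (ii), use these factorizations for $V_0$ and $V_1$ only, and use Proposition 11 for $V_2$. □

Negative production costs are necessary for the lower bounds. If all $p^i\ge0$, a point $v(Q,j)\in V_2$ is no better than $v(Q\cup\{j\})\in V_0$. Then $\mathrm{conv}(V_0\cup V_1)$ suffices, and it has a linear formulation of size $\mathcal O(P)$.

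## 5 Uncapacitated Lot-Sizing with Constant Demand

Lemmas 5 and 8 also apply to the classical single-item model. Scale the demand in each of $n$ periods to $1$, and let $LS_n$ be the convex hull of the points $(x,y)\in\mathbb R_+^n\times\{0,1\}^n$ with

$$\sum_{j\le l}x_j\ge l\quad(l<n),\qquad\sum_{j\le n}x_j=n,\qquad x_j\le(n-j+1)y_j\quad(j\le n).$$

Barany, Van Roy, and Wolsey [1984] proved that $LS_n$ is described by the equation, the bounds $x\ge0$ and $0\le y\le1$, and the inequalities

$$\sum_{j\le l,\ j\notin S}x_j+\sum_{j\in S}(l-j+1)y_j\ge l,\qquad1\le l\le n,\ S\subseteq\{1,\dots,l\}.\tag{12}$$

At a vertex, each period $j$ with $x_j>0$ produces for an interval $\{j,\dots,k_j\}$, and these intervals partition the horizon (Wagner and Whitin [1958]).

**Theorem 13** *The minimum size of a semidefinite formulation of $LS_n$ is $\Theta(n^{3/2})$.*

**Proof:** Let $T=\{1,\dots,l\}\setminus S$. Charge each unit of the right side of (12) to the period that produces it. The slack of (12) at a vertex is then

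$$\sum_{j:x_j>0}H_{T,l}(j,k_j)+\sum_{j\in S}(l-j+1)\,[y_j=1,\ x_j=0].\tag{13}$$

Periods $j>l$ contribute zero to the first sum, since $j\notin T$ and $k_j>l$. Lemma 8 factors this sum at size $\mathcal O(n^{3/2})$, the factor of the vertex being $\sum_{j:x_j>0}A_{jk_j}$. The second sum, the bounds, and the constant function add $\mathcal O(n)$. Farkas' lemma and Proposition 4(ii) give the upper bound.

For the lower bound let $n\ge3$, $n'=\lfloor(n-1)/2\rfloor$, $a=n-n'$, and $J=\{2,\dots,a\}$. For $i\in J$ and $0\le k\le n'$, consider the following solution. Period $1$ produces for $1,\dots,i-1$, period $i$ produces for $i,\dots,a+k$, every period after $a+k$ produces for itself, and there are no other setups.

Take (12) with $l=a+m$ and $S=\{j\}$, where $j\in J$ and $0\le m\le n'$. By (13), its slack at this solution is $[i=j](m-k)$ whenever $k\le m$. Proposition 4(i) and Lemma 5 give $r\ge|J|\sqrt{n'}=\Omega(n^{3/2})$. □

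## 6 Conclusions and Future Directions

We have determined the order of the smallest linear and semidefinite formulations that solve PIC for all admissible costs. The reverse cover inequalities account for both lower bounds. They force about $N$ linear inequalities per item, or about $\sqrt N$ rows of a semidefinite matrix per item, and these amounts suffice.

Three questions remain open. First, our lower bounds hold for $\mathrm{conv}(X^{PIC})$, but our $\mathcal O(P\sqrt N)$ construction does not cover negative setup costs. We do not know whether the full convex hull has an equally small formulation.

Second, Proposition 6 shows that size $\mathcal O(P\sqrt N)$ requires blocks of order $\Omega(\sqrt N)$, whereas our blocks have order up to $\Theta(N^{3/2})$. The exact trade-off between size and block size is unknown.

Third, Lemma 8 uses the equal spacing of the cumulative demands. It would be interesting to know whether Theorem 13 extends to arbitrary demands.
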